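# A Short Convergence Proof for Federated Averaging with Cyclic Client Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Averaging (FedAvg) often runs on devices that become available group by group, in a repeating order. Cho, Sharma, Joshi, Xu, Kale and Zhang proved convergence rates for this setting under the Polyak–Łojasiewicz condition, with separate analyses for local gradient descent, local SGD and local shuffled SGD. We prove all three theorems by one short argument. A single linear inequality controls the drift within clients and across rounds together, so no Hessians, matrix products or drift recurrences are needed. The resulting bounds have explicit constants, and their dominant terms are smaller than the original ones by a factor equal to the number of client groups.

## 1 Introduction

In federated learning (FL), a server trains a model on data that stays with its clients. The standard method is FedAvg [2], in which a few clients take local gradient steps in each round and the server combines their updates. Time zones and limits on repeated participation make client availability periodic. The update in a given round is then a biased estimate of the global gradient, and the bias cancels only over a full cycle.

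Cho et al. [1] modeled this as *cyclic client participation* (CyCP), with $\bar K$ groups visited in a fixed order. Their main result consists of three bounds for Polyak–Łojasiewicz (PL) objectives, one each for local gradient descent (GD), stochastic gradient descent (SGD) and shuffled SGD (SSGD). These bounds identify conditions under which the error after $T$ rounds is $\tilde{\mathcal O}(1/T^2)$ rather than $\tilde{\mathcal O}(1/T)$. The proofs expand a cycle into products of integrated Hessians and estimate the remainders through ten auxiliary lemmas.

In this work, we replace those proofs with two short lemmas. We split every gradient used in a cycle into three parts: the global gradient at the start of the cycle, a sampling deviation, and an error caused by the movement of the model. Let $D$ be the largest root-mean-square size of these errors. The movement is a weighted sum of the same gradients, with small total weight. The triangle inequality therefore gives
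$$D\le D/7+\text{explicit terms},$$
and this is the entire drift analysis.

The argument 1) treats the three local procedures at once, 2) keeps the step sizes of [1] and the hypotheses used in its proofs, and 3) removes a factor $\bar K$ from every $\tilde{\mathcal O}(1/T)$ term.

## 2 Related Work

### 2.1 Client Participation in FL

We know of no proof of the three theorems other than the one in [1], whose technique follows Yun, Rajput and Sra [3]. Several works analyze neighboring problems.

Wang and Ji [4] study an amplified FedAvg under general participation patterns, for nonconvex objectives. They bound the drift within a round and the drift across rounds by two nested recurrences. Crawshaw and Liu [5] add control variates and unroll two mutually dependent drift recurrences. In both works, the leading stochastic-gradient term is already free of the cycle length. Vangapally et al. [6] treat minimax and pairwise objectives under CyCP, using stagewise algorithms to exploit the PL condition. Our proof needs no drift recurrence, because it never separates the two kinds of drift.

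### 2.2 Shuffling-based Methods

Viewing an epoch as one inexact gradient step is standard. So is bounding the drift by a small multiple of itself. We take both ideas from this literature, in particular from Mishchenko, Khaled and Richtárik [7] and Nguyen et al. [8].

The closest arguments are those of Lu, Guo and De Sa [9] and Li, Lyu and Liu [10]. They control the largest displacement along a sample path by the largest partial sum of gradient deviations. The federated result in [10] concerns exact local gradients, with every client participating in every epoch.

We take the maximum *outside* the expectation, over all rounds, sampled positions and local steps at once. Each partial sum then needs only its second moment. This lets client subsampling, minibatch noise and shuffling enter the same inequality, without concentration bounds or maximal inequalities.

## 3 Problem Formulation

**System Model and Objectives.** Client $m\in[M]$ holds a finite dataset with empirical loss $F_m:\mathbb R^d\to\mathbb R$. The goal is to minimize $F=\frac1M\sum_m F_m$, whose minimum value is $F^*$.

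**Cyclic Client Participation (CyCP).** The clients are partitioned into groups $\mathcal G_1,\dots,\mathcal G_{\bar K}$ of equal size. A *cycle-epoch* has $\bar K$ rounds. In its $i$-th round, the server draws $N$ clients from $\mathcal G_i$, uniformly and without replacement. We write $w^{(k)}$ for the model after $k$ cycle-epochs and run $K$ of them, so that $T=K\bar K$. Put
$$\Delta_0=F(w^{(0)})-F^*,\qquad \rho=\frac{M/\bar K-N}{M/\bar K-1},$$
with $\rho=0$ whenever $N=M/\bar K$.

**Client Local Update.** A selected client $m$ starts from the current global model and takes $n$ steps $y\leftarrow y-\eta g$, in one of three ways.

1. *Local GD:* $n=1$ and $g=\nabla F_m(y)$.
2. *Local SGD:* $n=\tau$ and $g=\nabla F_m(y,\xi)$ for a fresh uniform minibatch $\xi$. This is an unbiased estimate of $\nabla F_m(y)$.
3. *Local SSGD:* $n=B$, where $F_m=\frac1B\sum_{l=0}^{B-1}F_{m,l}$. Step $l$ uses $g=\nabla F_{m,\pi(l)}(y)$, where the client draws a uniform permutation $\pi$ each time it is selected.

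All client samples, minibatches and permutations are drawn independently.

**Server Aggregation.** The server adds to its model $\beta$ times the average of the $N$ local changes, where $\beta\ge1$. Thus $\beta=1$ averages the changes and $\beta=N$ sums them.

The main text of [1] describes averaging. However, its GD and SGD step sizes belong to the summed update that it analyzes in its Appendices C.1 and D.1. Its SSGD theorem uses averaging. We state each theorem in the normalization of its original proof (Appendix C.2 explains why this is necessary) and prove a general bound for every $\beta\ge1$.

## 4 Convergence Analysis

Theorems 1–3 below imply the theorems with the same numbers in the arXiv version of [1]. Their common proof is in Appendices A and B.

### 4.1 Assumptions

**Assumption 1 (Smoothness).** Every $\nabla F_m$ is $L$-Lipschitz.

**Assumption 2 (PL Condition).** There is $\mu>0$ with $\|\nabla F(w)\|^2\ge2\mu(F(w)-F^*)$ for every $w$.

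We set $\kappa=L/\mu$. We may assume $\mu\le L$, since this holds unless $F$ is constant.

**Assumption 3 (Intra-Group and Inter-Group Heterogeneity).** Let $F_{\mathcal G_i}$ be the average of the $F_m$ over $\mathcal G_i$. For every $w$, every $i$ and every $m\in\mathcal G_i$,
$$\|\nabla F_m(w)-\nabla F_{\mathcal G_i}(w)\|\le\gamma,\qquad \|\nabla F_{\mathcal G_i}(w)-\nabla F(w)\|\le\alpha .$$

We write $\nu=\gamma+\alpha$.

### 4.2 Convergence for CyCP with Local GD

**Theorem 1 (CyCP+GD).** *Let Assumptions 1–3 hold. Take $\lambda=\log(MK^2)$, $\beta=N$ and $\eta=\lambda/(\mu NT)$. If $T\ge7\kappa\bar K\lambda$, then*
$$\mathbb E F(w^{(K)})-F^*\le\frac{\bar K^2\Delta_0}{MT^2}+\frac{16\lambda^2\kappa^2(\bar K-1)^2\alpha^2}{\mu T^2}+\frac{4\lambda\kappa\rho\gamma^2}{\mu NT}.$$

**Convergence Dependence on $\bar K$.** The rate is $\tilde{\mathcal O}(1/T^2)$ when $\gamma=0$ or $\bar K=M/N$. Otherwise the last term dominates for large $T$.

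In [1], that term has $\bar K\rho$ in place of $\rho$. This is why the cost comparison in [1, Corollary 1] favors $\bar K=1$ over $1<\bar K<M/N$. The factor $\rho=1-\frac{N-1}{M/\bar K-1}$ alone is nonincreasing in $\bar K$. So for fixed $M$, $N$, $T$ and $\gamma$, adding groups never increases our dominant term.

### 4.3 Convergence for CyCP with Local SGD

**Assumption 4 (Bounded Variance).** For every $m$ and $w$, $\mathbb E_\xi\|\nabla F_m(w,\xi)-\nabla F_m(w)\|^2\le\sigma^2$.

**Theorem 2 (CyCP+SGD).** *Let Assumptions 1–4 hold. Take $\lambda=\log(MK^2)$, $\beta=N$ and $\eta=\lambda/(\tau\mu NT)$. If $T\ge7\kappa\bar K\lambda$, then*
$$\begin{aligned}\mathbb E F(w^{(K)})-F^*\le{}&\frac{\bar K^2\Delta_0}{MT^2}+\frac{16\lambda^2\kappa^2}{\mu T^2}\left((\bar K-1)^2\alpha^2+\frac{(\tau-1)^2\nu^2}{\tau^2N^2}\right)\\&+\frac{4\lambda\kappa\rho\gamma^2}{\mu NT}+\frac{7\lambda\kappa\sigma^2}{\mu\tau NT}.\end{aligned}$$

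**Matching the Bound of [1].** The original theorem requires $T\ge10\kappa\bar K\lambda$. Its $\alpha^2$ and $\nu^2$ terms have the larger coefficients $\bar K(\bar K-1)$ and $(\tau-1)/(\tau N^2)$. Both of its $1/T$ terms carry an extra factor $\bar K$.

### 4.4 Convergence for CyCP with Local SSGD

**Assumption 5 (Client Components).** Every $\nabla F_{m,l}$ is $L$-Lipschitz, and $\|\nabla F_{m,l}(w)-\nabla F_m(w)\|\le\bar\nu$ for every $w$.

Smoothness of the components is implicit in [1], whose Appendix E bounds their Hessians by $L$. Appendix C.2 shows that the theorem fails without it.

**Theorem 3 (CyCP+SSGD).** *Let Assumptions 1–3 and 5 hold. Take $\lambda=\log(MBK^2)$, $\beta=1$ and $\eta=\lambda/(\mu BT)$. If $T\ge7\kappa\bar K\lambda$, then*
$$\begin{aligned}\mathbb E F(w^{(K)})-F^*\le{}&\frac{\bar K^2\Delta_0}{MBT^2}+\frac{4\lambda\kappa\rho\gamma^2}{\mu NT}\\&+\frac{16\lambda^2\kappa^2}{\mu T^2}\left((\bar K-1)^2\alpha^2+\frac{(B-1)^2\nu^2}{B^2}+\frac{(B-1)\bar\nu^2}{B^2}\right).\end{aligned}$$

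**Matching the Bound of [1].** The original theorem again has $10$ in place of $7$ and an extra $\bar K$ in the $1/T$ term. Its coefficient of $\bar\nu^2$ is $(B^{3/2}-1)^2/B^4+(B-1)^2/B^3$. This is at least half of $(B-1)/B^2$ for every integer $B\ge1$.

The original bound on the expectation is also qualified by "with probability at least $1-\delta$". Ours needs no such qualifier. If the original expectation is read as conditional on the permutations, the same proof covers that reading too (Appendix C.1).

## 5 Concluding Remarks

The convergence bounds for FedAvg under CyCP follow from a second-moment calculation and one linear inequality. The local procedure affects only the calculation, so another procedure can be covered by checking Lemma B.1 for a splitting of the form (2). The PL condition enters only in the last step, and the one-cycle inequality (5) holds without it. A natural next question is whether an equally short argument can handle momentum, where gradients from earlier cycles keep moving the model.

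## References

[1] Y. J. Cho, P. Sharma, G. Joshi, Z. Xu, S. Kale, T. Zhang. On the convergence of federated averaging with cyclic client participation. *ICML*, PMLR 202:5677–5721, 2023. arXiv:2302.03109.

[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

[3] C. Yun, S. Rajput, S. Sra. Minibatch vs local SGD with shuffling: Tight convergence bounds and beyond. *ICLR*, 2022.

[4] S. Wang, M. Ji. A unified analysis of federated learning with arbitrary client participation. *NeurIPS*, 2022.

[5] M. Crawshaw, M. Liu. Federated learning under periodic client participation and heterogeneous data: A new communication-efficient algorithm and analysis. *NeurIPS*, 2024.

[6] U. Vangapally, W. Wu, C. Chen, Z. Guo. Communication-efficient federated AUC maximization with cyclic client participation. *TMLR*, 2026. arXiv:2601.01649.

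[7] K. Mishchenko, A. Khaled, P. Richtárik. Random reshuffling: Simple analysis with vast improvements. *NeurIPS*, 2020.

[8] L. M. Nguyen, Q. Tran-Dinh, D. T. Phan, P. H. Nguyen, M. van Dijk. A unified convergence analysis for shuffling-type gradient methods. *JMLR*, 22(207):1–44, 2021.

[9] Y. Lu, W. Guo, C. De Sa. GraB: Finding provably better data permutations than random reshuffling. *NeurIPS*, 2022.

[10] Y. Li, X. Lyu, Z. Liu. A unified analysis of stochastic gradient descent with arbitrary data permutations and beyond. arXiv:2501.16117, 2025.

[11] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4):1679–1706, 1994.

## Appendix A: Useful Inequalities

We use the standard consequence of Assumption 1,
$$F(w')\le F(w)+\langle\nabla F(w),w'-w\rangle+\tfrac L2\|w'-w\|^2,$$
and the following classical fact (see, e.g., [7]).

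**Lemma A.1 (Sampling without Replacement).** *Let $v_1,\dots,v_P$ have sum zero and norms at most $c$. Let $S$ be the sum of $r\ge1$ of them, drawn uniformly without replacement. Then $\mathbb ES=0$ and*
$$\mathbb E\|S\|^2\le rc^2\,\frac{P-r}{P-1}\le rc^2,$$
*where the fraction is read as $0$ if $r=P$.*

*Proof.* Each draw has mean zero, and $S=0$ if $r=P$. Otherwise let $Q=\frac1P\sum_p\|v_p\|^2\le c^2$. Since $\sum_{p\ne p'}\langle v_p,v_{p'}\rangle=-PQ$, two different draws have expected inner product $-Q/(P-1)$. Hence $\mathbb E\|S\|^2=rQ-r(r-1)Q/(P-1)=rQ(P-r)/(P-1)$. ∎

## Appendix B: Proofs for the Three Local Procedures

The local procedure enters through three parameters.

| Procedure | $n$ | $s$ | $V$ |
|---|---|---|---|
| GD | $1$ | $0$ | $\rho\gamma^2/N$ |
| SGD | $\tau$ | $\sigma$ | $\rho\gamma^2/N+\sigma^2/(N\tau)$ |
| SSGD | $B$ | $\bar\nu$ | $\rho\gamma^2/N$ |

Let $h=\beta\eta n$ and $H=\bar Kh$ be the effective step sizes of a round and of a cycle-epoch.

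### B.1 A Cycle-Epoch as a Noisy Gradient Step

Fix the cycle-epoch leading from $x=w^{(k)}$ to $x^+=w^{(k+1)}$. Let $\mathbb E_k$ denote expectation given all earlier cycle-epochs. Put
$$G=\|\nabla F(x)\|,\qquad \|X\|_{\rm rms}=(\mathbb E_k\|X\|^2)^{1/2}.$$

Let $m_{ij}$ be the $j$-th client drawn in round $i$. For $0\le l<n$, let $g_{ijl}$ be the gradient that it uses in local step $l$, and let $y_{ijl}$ be the point where that gradient is evaluated. For any array $v=(v_{ijl})$, define
$$v_i=\frac1{Nn}\sum_{j,l}v_{ijl},\qquad \bar v=\frac1{\bar K}\sum_i v_i,\qquad W_{ijl}[v]=h\sum_{p<i}v_p+\eta\sum_{q<l}v_{ijq}.$$
The algorithm then reads
$$y_{ijl}=x-W_{ijl}[g],\qquad x^+=x-H\bar g. \tag{1}$$
Because we index clients by their position in the sample, the weights in $W_{ijl}$ are not random. They are nonnegative, and their total is $(i-1)h+l\eta\le H$.

Let $f_{ijl}=F_{m_{ij}}$ for GD and SGD. For SSGD, let $f_{ijl}$ be the component used in step $(i,j,l)$. Define the movement error $e$ and the sampling deviation $u$ by
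$$e_{ijl}=\nabla f_{ijl}(y_{ijl})-\nabla f_{ijl}(x),\qquad g_{ijl}=\nabla F(x)+u_{ijl}+e_{ijl}. \tag{2}$$

### B.2 Intermediate Results

**Lemma B.1 (Bound on the Sampling Deviations).** *We have $\mathbb E_k\bar u=0$ and $\|\bar u\|_{\rm rms}^2\le V/\bar K$. Moreover, for all $i,j,l$,*
$$\|W_{ijl}[u]\|_{\rm rms}\le R:=h(\bar K-1)\alpha+h\sqrt{(\bar K-1)V}+\eta(n-1)\nu+\eta s\sqrt{n-1}.$$

**Lemma B.2 (Bound on the Movement Errors).** *If $LH\le1/7$, then*
$$D:=\max_{i,j,l}\|e_{ijl}\|_{\rm rms}\le\frac{G+7LR}{6}.$$

### B.3 Proof of Theorems 1–3

We prove one statement that contains all three.

**Theorem (Any Local Procedure).** *Let Assumptions 1–3 hold, with Assumption 4 for SGD and Assumption 5 for SSGD. Let $\beta\ge1$, $\lambda\ge0$ and $\eta=\lambda/(\beta n\mu T)$. If $T\ge7\kappa\bar K\lambda$, then*
$$\mathbb EF(w^{(K)})-F^*\le e^{-\lambda}\Delta_0+\frac{4\lambda\kappa V}{\mu T}+\frac{16\lambda^2\kappa^2}{\mu T^2}\left((\bar K-1)^2\alpha^2+\frac{(n-1)^2\nu^2+(n-1)s^2}{\beta^2n^2}\right). \tag{3}$$

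*Proof.* Here $h=\lambda/(\mu T)$, so $LH\le1/7$. By (1) and (2),
$$x^+=x-H(\nabla F(x)+\bar u+\bar e).$$
We have $\|\bar e\|_{\rm rms}\le D$. Lemma B.1 gives $\mathbb E_k\bar u=0$ and hence $\|\nabla F(x)+\bar u\|_{\rm rms}^2\le G^2+V/\bar K$. Smoothness and $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ now yield
$$\begin{aligned}\mathbb E_kF(x^+)-F(x)&\le-HG^2+HGD+LH^2\big(G^2+V/\bar K+D^2\big)\\&\le H\big(-\tfrac{17}{28}G^2+\tfrac87D^2+LhV\big)\\&\le H\big(-\tfrac12G^2+4L^2R^2+LhV\big).\end{aligned} \tag{4}$$
The second line uses $GD\le G^2/4+D^2$ and $LH\le1/7$. The third uses $D^2\le(G^2+49L^2R^2)/18$ from Lemma B.2, together with $\frac{17}{28}-\frac4{63}>\frac12$ and $\frac{28}9<4$.

Next, $R^2$ is at most four times the sum of the squares of its four terms. The second of these contributes $16L^2h^2(\bar K-1)V\le\frac{16}7LhV$ to $4L^2R^2$. Therefore (4) gives
$$\mathbb E_kF(x^+)\le F(x)-\tfrac H2G^2+HC, \tag{5}$$
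where
$$C=4LhV+16L^2\big(h^2(\bar K-1)^2\alpha^2+\eta^2(n-1)^2\nu^2+\eta^2(n-1)s^2\big).$$
By Assumption 2,
$$\mathbb E_kF(x^+)-F^*\le(1-\mu H)(F(x)-F^*)+HC.$$
Take expectations and iterate $K$ times. Since $\mu HK=\lambda$, we obtain $\mathbb EF(w^{(K)})-F^*\le e^{-\lambda}\Delta_0+C/\mu$, which is (3). ∎

Theorems 1–3 follow by substituting the rows of the table and $K=T/\bar K$ into (3). For Theorem 2, we also use $\lambda\kappa/T\le1/7$ to bound the $s^2$ term:
$$\frac{16\lambda^2\kappa^2(\tau-1)\sigma^2}{\mu T^2N^2\tau^2}\le\frac{3\lambda\kappa\sigma^2}{\mu\tau NT}.$$

### B.4 Proofs of the Intermediate Lemmas

*Proof of Lemma B.1.* Write $u_{ijl}=a_i+b_{ij}+z_{ijl}$, where
$$a_i=\nabla F_{\mathcal G_i}(x)-\nabla F(x),\qquad b_{ij}=\nabla F_{m_{ij}}(x)-\nabla F_{\mathcal G_i}(x).$$
Then $\sum_i a_i=0$, $\|a_i\|\le\alpha$ and $\|a_i+b_{ij}\|\le\nu$. Since $x$ is fixed, the round averages $b_i=\frac1N\sum_j b_{ij}$ are independent. By Lemma A.1, they have mean zero and second moment at most $\rho\gamma^2/N$.

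The remainder $z$ depends on the local procedure.

- *GD.* Here $z=0$.
- *SGD.* Here $z_{ijl}=g_{ijl}-\nabla F_{m_{ij}}(y_{ijl})$. Given all client draws of the cycle-epoch, these are martingale differences in lexicographic order, with second moments at most $\sigma^2$. So they have mean zero and are orthogonal in mean square to one another and to every $b_p$. In particular, $\|z_i\|_{\rm rms}^2\le\sigma^2/(N\tau)$.
- *SSGD.* Here $z_{ijl}=\nabla F_{m_{ij},\pi(l)}(x)-\nabla F_{m_{ij}}(x)$. Given the client, these are $B$ fixed vectors in uniformly random order, with sum zero and norms at most $\bar\nu$. So $z_i=0$, and Lemma A.1 applies to their partial sums.

In each case, the vectors $b_i+z_i$ have mean zero, and
$$\Big\|\sum_{p\le r}(b_p+z_p)\Big\|_{\rm rms}^2\le rV,\qquad\Big\|\sum_{q<l}z_{ijq}\Big\|_{\rm rms}^2\le ls^2. \tag{6}$$
Taking $r=\bar K$ and using $\sum_i a_i=0$ proves the claims about $\bar u$. Finally,
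$$W_{ijl}[u]=h\sum_{p<i}a_p+h\sum_{p<i}(b_p+z_p)+\eta l(a_i+b_{ij})+\eta\sum_{q<l}z_{ijq}.$$
The rms norms of these four terms are bounded by the four terms of $R$, in order. ∎

*Proof of Lemma B.2.* A cycle-epoch has finitely many outcomes, so $D<\infty$. Each $f_{ijl}$ is $L$-smooth, and the weights of $W_{ijl}$ total at most $H$. By (1), (2) and Lemma B.1,
$$\|e_{ijl}\|_{\rm rms}\le L\|W_{ijl}[g]\|_{\rm rms}\le L(HG+R+HD).$$
Taking the maximum gives $D\le G/7+LR+D/7$, which rearranges to the claim. ∎

This completes the proof of Theorems 1–3.

## Appendix C: Remarks on the Original Statements

The proof above does not use this appendix.

### C.1 Conditioning on the Permutations

Draw in advance one permutation for each client and each cycle-epoch, and call this family $\Pi$. We show that, with probability at least $1-\delta$, the bound of Theorem 3 holds for $\mathbb E[F(w^{(K)})\mid\Pi]$ with $\bar\nu^2$ replaced by $16\bar\nu^2\log(3MBK/\delta)$. We may assume $B\ge2$ and $\bar\nu>0$, since otherwise the permutations have no effect.

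For client $m$ and the cycle-epoch starting at $w^{(k)}$, put
$$Z_{k,m,l}=\sum_{q<l}\big(\nabla F_{m,\pi(q)}(w^{(k)})-\nabla F_m(w^{(k)})\big),\qquad s_k^2=\max_{m,\;1\le l<B}\frac{\|Z_{k,m,l}\|^2}{l}.$$
Given $\Pi$ and the earlier cycle-epochs, (6) holds with $s=s_k$, and hence so does (5). Since $C$ is affine in $s^2$, Theorem 3 holds conditionally on $\Pi$ with $\bar\nu^2$ replaced by $Y=\max_{k<K}\mathbb E[s_k^2\mid\Pi]$.

To bound $Y$, we use Pinelis's inequality [11, Theorem 3.5]. It states that a Euclidean martingale starting at $0$, with $l$ increments of norm at most $c$, ends at norm at least $r$ with probability at most $2e^{-r^2/(2lc^2)}$.

Given $w^{(k)}$, the sequence $\frac{B-l}{B-t}Z_{k,m,t}$, for $0\le t\le l$, is such a martingale with $c=2\bar\nu$. Indeed, its $t$-th increment is $\frac{B-l}{B-t}$ times the difference between the $t$-th vector drawn and the mean of the vectors available for that draw.

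Thus $X=\|Z_{k,m,l}\|^2/(16l\bar\nu^2)$ satisfies $\Pr(X\ge r)\le2e^{-2r}$, which gives $\mathbb Ee^X\le3$. Applying Jensen's inequality and bounding the maxima by sums, we get $\mathbb Ee^{Y/(16\bar\nu^2)}\le3MBK$. Markov's inequality finishes the proof.

### C.2 Why the Two Conventions Are Needed

**Summed Updates in Theorems 1 and 2.** Let $F_m(w)=w^2/2$ for every $m$, with $N\ge3$, $\tau=1$, $\sigma=0$ and $\Delta_0>0$. Both bounds, here and in [1], reduce to $e^{-\lambda}\Delta_0$. Suppose the step size $\eta=\lambda/(NT)\le1/21$ were used with $\beta=1$. The error would be
$$(1-\eta)^{2T}\Delta_0\ge e^{-2.1\lambda/N}\Delta_0>e^{-\lambda}\Delta_0.$$
For averaging, one should use a step size $N$ times larger, which is the case $\beta=1$ of (3).

**Smooth Components in Theorem 3.** Let $M=N=\bar K=1$, $B=2$, $F(w)=w^2/2$ and $w^{(0)}=0$. Give the two components the derivatives $w\pm\varphi(w)$, where $|\varphi|\le1$. Then $L=\mu=\bar\nu=1$ and $\alpha=\gamma=0$.

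Fix $K$, and put $\eta=\log(2K^2)/(2K)$ and $q=1-\eta$. A cycle-epoch whose order is encoded by $\theta=\pm1$ performs
$$y=qx-\eta\theta\varphi(x),\qquad x^+=qy+\eta\theta\varphi(y).$$
We prescribe $\varphi(x)=1/2$ at every starting point and $\varphi(y)=\theta$ at every intermediate point. Then $y=qx-\eta\theta/2$ and $x^+=qy+\eta$.

These prescriptions are consistent. Each of the finitely many points reachable in $K$ cycle-epochs is $\eta$ times a rational polynomial in $q$. Its constant term is $0$ or $1$ for a starting point, and $-\theta/2$ for an intermediate point. Since $q$ is transcendental by Lindemann's theorem, points with different prescribed values are distinct. A smooth $\varphi$ with $|\varphi|\le1$ therefore takes all the prescribed values.

On every sample path, $x^+\ge q^2x+\eta/2$. Hence $w^{(K)}\ge(1-q^{2K})/4\ge1/8$, and the error is at least $1/128$. The claimed bound tends to zero as $K\to\infty$, so it cannot hold without a bound on the smoothness of the components.
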